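# Covering One Optimal Policy Is Sufficient Exploration for Convex Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning imposes Bellman inequalities at observed transitions. Existing theory explains when these inequalities define a bounded region. This paper shows when they determine an optimal policy, and how to extract it in polynomial time.

(i) Consider a deterministic system whose optimal Q-function is linear in $d$ features. From $\tilde O(Cd^2/\varepsilon)$ logged transitions and sampled initial states, we compute a policy that is exactly optimal from all but an $\varepsilon$-fraction of initial states. Here $C$ measures coverage of a single optimal policy, the one that breaks ties in a fixed known order. Neither Bellman completeness nor a model for density ratios is required, and the sample size does not depend on the action gap.

(ii) The training input may depend on past data, and the function class may be misspecified.

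(iii) The sample size is optimal up to a factor $\tilde O(d)$. If coverage is replaced by a well-conditioned covariance, the problem becomes NP-hard under randomized reductions.

## 1 Introduction

A long-standing goal in the theory of Q-learning is an efficient algorithm that needs only two things: a function class that contains the optimal Q-function, and data that visit the places an optimal controller visits.

Convex Q-learning [2] is a natural candidate, because its constraints are linear and are satisfied by the optimal Q-function. Lu, Mehta, Meyn and Neu [1] showed that its constraint region is eventually bounded when the covariance of the basis has full rank. Boundedness does not control the quality of the policy. They asked for performance bounds in non-ideal settings, and for a theory that allows the training input to depend on the parameter. This paper obtains both, under a coverage condition.

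As in [1], the model is deterministic:
$$x(k+1)=F(x(k),u(k)),\qquad u(k)\in\mathsf U=\{1,\dots,n_U\},\qquad x(0)\sim\nu .$$
The state space is a closed subset of a Euclidean space. We write $z=(x,u)$. The cost $c$ is non-negative, and there is an absorbing, cost-free goal state $x^e$. Finite horizons are included by making time part of the state.

With $\underline Q(x)=\min_uQ(x,u)$, the optimal total cost satisfies $Q^\star(z)=c(z)+\underline Q^\star(F(z))$. We denote by $\phi^\star(x)$ the *smallest* minimizer of $Q^\star(x,\cdot)$. Minimizers need not be unique.

The function class is $Q^\theta=\theta^\intercal\psi$, where $\theta\in\mathbb R^d$, $d\ge2$, $\|\psi\|\le1$ and $\psi(x^e,\cdot)=0$. The temporal difference and the action gap are
$$\mathcal D^\theta(z)=c(z)+\underline Q^\theta(F(z))-Q^\theta(z),\qquad A^\theta(x,u)=Q^\theta(x,u)-\underline Q^\theta(x)\ge0 .$$
The learner knows $\psi$. It receives $(z,c(z),F(z))$ for each $z$ in a set $\mathsf Z_N$ of size $N$, together with independent samples $x_1,\dots,x_m$ from $\nu$. It cannot run experiments, and it is not told which logged inputs were optimal.

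**Earlier work.** De Farias and Van Roy [4] showed that constraints sampled along an optimal policy suffice to approximate the value function by linear programming. Their bound does not control the greedy policy. More recent work on these programs concerns boundedness [3, 5], asymptotic variance [3], and exactness in the tabular case [6].

Efficient offline algorithms with policy guarantees assume more than realizability of $Q^\star$. They use approximate Bellman completeness [7], realizability for every policy [8], or a class containing a density ratio [9, 10].

The closest results are those of Chen and Jiang [11] and of Liu, Snyder and Wei [12]. Both treat $Q^\star$-realizability with coverage of one policy. They allow random dynamics, and require a density-ratio class or other additional structure. For unregularized problems with finitely many inputs, their sample sizes depend on the action gap. Their algorithms search over non-convex sets of functions or over models, with no running-time bound.

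With random dynamics, some additional structure is necessary [13], and so is dependence on the gap [12]. A learner that chooses its own experiments can handle exactly realizable, noiseless systems [14], although that problem is computationally hard once costs are noisy [15].

To our knowledge, no polynomial-time algorithm was known for logged data from a deterministic system under only linear realizability of $Q^\star$ and single-policy coverage, even with a gap. The contributions are as follows.

**(i)** Section 2 introduces such an algorithm. Corollary 2.3 gives a sample size that is independent of the gap, the size of the parameter, the conditioning of the basis and the size of the state space.

**(ii)** The main result, Theorem 2.1, requires less than realizability. It is enough that the class contain a function that nearly satisfies the Bellman *inequality* on the data and nearly attains the cost of the target policy. Proposition 2.2 allows adaptively collected data.

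**(iii)** Theorem 2.7 gives a polynomial-time algorithm in the stochastic setting of [11], for linear function classes.

**(iv)** Section 3 shows that the covariance condition of [1] cannot replace coverage, that the tie-breaking convention cannot be dropped, and that $\Omega(Cd/\varepsilon)$ samples are necessary.

Several tools are borrowed. The use of interior points is a quantitative form of strict complementarity [17], and shallow ellipsoid cuts are classical [18]. The sampling argument follows [4]. Lemma 2.4 adapts the outlier removal of Dunagan and Vempala [19], in the spirit of the exact recovery results of [20].

## 2 Centered Convex Q-learning

Fix a tolerance $\sigma>0$, and define the slack
$$s^\theta(z,u)=4\sigma+c(z)+Q^\theta(F(z),u)-Q^\theta(z)=4\sigma+\mathcal D^\theta(z)+A^\theta(F(z),u).\tag{1}$$
It is affine in $\theta$. The constraint region is the polyhedron
$$\Theta=\{\theta: s^\theta\ge0\text{ on }\mathsf Z_N\times\mathsf U\}=\{\theta:\mathcal D^\theta\ge-4\sigma\text{ on }\mathsf Z_N\}.$$

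Maximizing the average of $\underline Q^\theta(x_i)$ over $\Theta$ has two defects.

First, a vertex of $\Theta$ may make constraints tight that are slack for $Q^\star$. This creates ties between good and bad inputs. We therefore look for a central point.

Second, sampled constraints generalize to most optimal trajectories, but not to all of them. The few exceptions can dominate an average of values. We therefore pool normalized information from the initial states, so that only the *number* of exceptions matters.

The algorithm takes a radius $R$, a horizon bound $H\ge1$ and an accuracy $\varepsilon\in(0,1)$. Set
$$K=8d^{3/2},\qquad L=24\,d\log d,\qquad \delta=6H\sigma .$$
The policy associated with $\theta$ selects the first input that is nearly greedy:
$$\phi^\theta(x)=\min\{u: A^\theta(x,u)\le (K+1)\delta\}.\tag{2}$$

**Centered convex Q-learning.** Maintain an ellipsoid $\{\theta+Mv:\|v\|\le1\}$, starting from $\theta=0$ and $M=RI$.

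1. *Cut using a transition.* Look for $(z,u)\in\mathsf Z_N\times\mathsf U$ such that $a=M^\intercal[\psi(F(z),u)-\psi(z)]$ satisfies $s^\theta(z,u)<\|a\|/(2d)$. If one exists, set $g=a/\|a\|$ and go to Step 4.

2. *Stopping test.* Call $i\le m$ *open* if there is an input $u_i$ with
$$\|M^\intercal\psi(x_i,u_i)\|>K\,[A^\theta(x_i,u_i)+\delta].$$
If fewer than $\varepsilon m/3$ indices are open, return $\phi^\theta$. Otherwise, for each open $i$, let $a_i$ be the unit vector in the direction of $M^\intercal\psi(x_i,u_i)$.

3. *Cut using the initial states.* Draw $\xi$ uniformly from $\{\pm1\}^d$ until $\mathcal I=\{i\text{ open}:a_i^\intercal\xi\ge1/2\}$ contains at least $1/16$ of the open indices. Let $q=|\mathcal I|$, and write
$$\Sigma_S=\frac{q}{4K^2}I+\sum_{i\in S}a_ia_i^\intercal .$$
Starting from $S=\mathcal I$, delete indices with $a_i^\intercal\Sigma_S^{-1}a_i>L/q$, one at a time, until none remains. Let $g$ be the unit vector in the direction of $\sum_{i\in S}a_i$.

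4. *Update,* and return to Step 1:
$$\theta\leftarrow\theta+\frac{Mg}{2d+2},\qquad M\leftarrow M\Bigl[\frac{2d+1}{2d+2}\,gg^\intercal+\sqrt{\frac{d^2-1/4}{d^2-1}}\,(I-gg^\intercal)\Bigr].$$

Running times count arithmetic operations on real numbers, including square roots.

### 2.1 Exploration and policy performance

Fix a deterministic *target policy* $\phi^\circ$, unknown to the learner. The main example is $\phi^\circ=\phi^\star$. Let $z^\circ(k)=(x^\circ(k),u^\circ(k))$ be its trajectory from $x$. Assume that for $\nu$-a.e. $x$ it reaches $x^e$ at a time $T\le H$, and let $J^\circ(x)$ be its total cost. Telescoping gives, for every $\theta$,
$$J^\circ(x)-\underline Q^\theta(x)=\sum_{k<T}\bigl[\mathcal D^\theta(z^\circ(k))+A^\theta(z^\circ(k))\bigr].\tag{3}$$

Fix also a vector $\theta^\circ$ with $\|\theta^\circ\|\le R-\sigma$. There is one assumption on approximation and one on exploration.

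**(A1)** $\mathcal D^{\theta^\circ}\ge-2\sigma$ on $\mathsf Z_N$, and $\underline Q^{\theta^\circ}(x)\ge J^\circ(x)-H\sigma$ for $\nu$-a.e. $x$.

**(A2)** For every $\theta\in\Theta$, $\ \nu\{x:\mathcal D^\theta(z^\circ(k))<-4\sigma\text{ for some }k<T\}\le\eta$.

Assumption (A1) holds for $\phi^\star$ whenever $\|Q^{\theta^\circ}-Q^\star\|_\infty\le\sigma$. It is much weaker than this bound, since it is preserved when costs off the target trajectories are increased arbitrarily.

The margin involves only the inputs that precede the target input:
$$\Delta(x)=\min\{A^{\theta^\circ}(x^\circ(k),u):\ k<T,\ u<u^\circ(k)\},\qquad\min\emptyset=\infty .$$
For a confidence parameter $\beta\in(0,1)$, put
$$e(n)=\frac4n\bigl[d\log(2nn_U^2+1)+\log(8/\beta)\bigr].$$

**Theorem 2.1.** *Let $\eta=\varepsilon/(1200L)$, and suppose that $e(m)\le\eta$. With probability at least $1-\beta$ over $x_1,\dots,x_m$, the following holds for every data set satisfying (A1) and (A2).*

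*The algorithm stops after at most $8d(d+1)\log(R/\sigma)$ updates, each of expected cost $\mathrm{poly}(N,m,n_U,d)$. Its output satisfies*
$$\nu\{x:\phi^\theta\text{ does not reproduce the target trajectory from }x\}\le\varepsilon+\nu\{\Delta<500\,d^3H\sigma\}.\tag{4}$$

Adding transitions can only help (A2). It follows from coverage of the occupation measure
$$\varpi^\circ(S)=\int\sum_{k<T}\mathbf 1\{z^\circ(k)\in S\}\,\nu(dx).$$

**Proposition 2.2.** *Suppose that $\mathsf Z_N$ contains points $z_1,\dots,z_n$, adapted to a filtration $\{\mathcal F_j\}$, such that*
$$\mathsf P\{z_j\in\cdot\mid\mathcal F_{j-1}\}\ge\varpi^\circ/C\quad\text{a.s. for each }j.\tag{5}$$
*If $Ce(n)\le\eta$, then (A2) holds with probability at least $1-\beta$.*

For i.i.d. data, (5) is single-policy concentrability. The data need not contain any complete target trajectory.

Condition (5) also allows parameter-dependent training. Suppose that each episode uses a fixed exploratory policy with probability $p$, and otherwise uses any rule based on the past, such as the current greedy policy. If the exploratory marginal at each time dominates $1/C_0$ times the target marginal, then choosing a uniformly random time in each episode gives (5) with $C=HC_0/p$.

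**Corollary 2.3.** *Suppose that $Q^\star=Q^{\theta^\star}$, that $\phi^\star$ reaches $x^e$ within $H$ steps from $\nu$-a.e. state, and that (5) holds for $\phi^\star$. Sample sizes*
$$n=\tilde O(Cd^2/\varepsilon),\qquad m=\tilde O(d^2/\varepsilon)$$
*suffice for the following. For each sufficiently small $\sigma$ and each $R\ge\|\theta^\star\|+\sigma$, with probability at least $1-2\beta$, the output is exactly optimal from a set of initial states of measure at least $1-2\varepsilon$.*

*The notation $\tilde O$ hides only logarithms of $C,d,n_U,1/\varepsilon$ and $1/\beta$. The running time depends on $R$ and $\sigma$ only through $\log(R/\sigma)$.*

**Proof.** Take $\theta^\circ=\theta^\star$, so that (A1) holds for every $\sigma$. Every input that precedes $\phi^\star(x)$ is strictly suboptimal, and hence $\Delta>0$ a.e. The last term of (4) is therefore at most $\varepsilon$ for small $\sigma$. Now apply Proposition 2.2 and Theorem 2.1. ∎

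For example, if all costs are multiples of $2^{-b}$, then $\sigma=2^{-b}/(500d^3H)$ makes the last term of (4) vanish. Exponentially small gaps then cost polynomial time and no additional samples.

Theorem 2.1 rests on three lemmas, which are proved in the Appendix along with Proposition 2.2. The first says that Step 3 tolerates exceptions of any magnitude, provided that they are few.

**Lemma 2.4.** *In Step 3, let $\|w\|\le2$, and suppose that $a_i^\intercal w\ge1/K$ for all but at most $q/(8L)$ indices in $\mathcal I$. Then the final set $S$ satisfies $\sum_{i\in S}a_i^\intercal w>0$.*

The other two lemmas involve the following sets of initial states:
$$B_\theta=\{x:\underline Q^\theta(x)>J^\circ(x)+4H\sigma\},$$
$$O_\theta=\bigl\{x: Q^{\theta^\circ}(x,u)-Q^\theta(x,u)>K[A^\theta(x,u)+\delta]\text{ for some }u\bigr\}.$$
We discard the null set on which $T\le H$ or the second part of (A1) fails.

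**Lemma 2.5.** *Assume (A1). Suppose that for each $\theta\in\Theta$, at most $3\eta m$ of the $x_i$ lie in $B_\theta$. Then the algorithm stops within the bounds of Theorem 2.1, and its final parameter $\theta$ has two properties:*

*(a) Both $\theta$ and $\theta'=\theta+(\theta-\theta^\circ)/(2d)$ lie in $\Theta$.*

*(b) Fewer than $\varepsilon m/3$ of the $x_i$ lie in $O_\theta$.*

Property (a) is the sense in which $\theta$ is central: it can be moved away from the unknown $\theta^\circ$ without losing feasibility.

**Lemma 2.6.** *Let $\theta'$ be defined as in (a). Suppose that $x\notin O_\theta$ and $\Delta(x)\ge500d^3H\sigma$. Suppose also that $\mathcal D^\theta$, $\mathcal D^{\theta'}$ and $\mathcal D^{\theta^\circ}$ are at least $-4\sigma$ along the target trajectory from $x$. Then $\phi^\theta$ reproduces that trajectory.*

**Proof of Theorem 2.1.** Membership of a point in $B_\theta$ or in $O_\theta$ is decided by at most $n_U^2$ affine inequalities in $\theta$. By the uniform deviation bound of Lemma A.1, with probability at least $1-\beta$ the empirical measure $\nu_m$ satisfies, for all $\theta$,
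$$\nu_m(B_\theta)\le2\nu(B_\theta)+\eta,\qquad \nu(O_\theta)\le2\nu_m(O_\theta)+\eta .$$
This event does not involve $\mathsf Z_N$.

By (3) and (A2), $\nu(B_\theta)\le\eta$ for each $\theta\in\Theta$. Hence Lemma 2.5 applies, and the output has $\nu(O_\theta)\le2\varepsilon/3+\eta$.

The three vectors $\theta,\theta',\theta^\circ$ lie in $\Theta$. By (A2), the trajectory condition of Lemma 2.6 fails on a set of measure at most $3\eta$. Since $2\varepsilon/3+4\eta\le\varepsilon$, Lemma 2.6 gives (4). ∎

### 2.2 Random dynamics

In this subsection only, transitions and costs are random. Costs lie in $[0,1]$, and the goal is always reached within $H$ steps. The learner receives $n$ i.i.d. triples $(z_j,c_j,x_j')$ with $z_j\sim\mu$, and $n$ independent initial states.

Let $\varpi^\star$ be the expected occupation measure of $\phi^\star$. As in [11], assume that $d\varpi^\star/d\mu$ belongs to a known finite class $W$ of functions with values in $[0,C]$, where $C\ge1$. These functions play the role of the eligibility vectors of [3].

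**Theorem 2.7.** *Suppose that $Q^\star=Q^{\theta^\star}$ with $\|\theta^\star\|\le R-1$. For a suitable universal constant $c_0$, let*
$$\alpha=c_0CR\sqrt{[d\log n+\log(2|W|/\beta)]/n},$$
*and assume that $\alpha\le1$. In time $\mathrm{poly}(n,d,n_U,|W|)$ one can compute $\theta$ such that, with probability at least $1-\beta$, every $Q^\theta$-greedy policy $\phi$ satisfies*
$$\int A^{\theta^\star}(x,\phi(x))\,\varpi^\star(dx,du)\le26\,d^{3/2}\alpha .$$

Suppose that, away from the goal, every input other than $\phi^\star(x)$ has gap at least $\Delta_0$. Coupling the two policies until they first disagree shows that $\phi$ departs from $\phi^\star$ with probability at most $26d^{3/2}\alpha/\Delta_0$. The algorithm does not need to know $\Delta_0$.

## 3 Examples and Lower Bounds

Here $e_0,e_1,\dots$ are coordinate vectors. Each basis can be divided by a constant to obtain $\|\psi\|\le1$. A transition leads to $x^e$ unless stated otherwise.

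**Failure of vertex solutions.** At the initial state, every input has feature $e_0$, costs $0$, and leads to $y$. The three inputs at $y$ have features $2e_0+e_1$, $2e_0-e_1$, $e_0$ and costs $2,2,1$. Thus $\theta^\star=(1,0)$.

The optimal trajectory, with zero tolerance, gives the bounded region $|\theta_1|\le\theta_0\le1$. The initial value is maximized on the edge $\theta_0=1$. At each vertex of this edge, the first greedy input at $y$ is suboptimal. Every other point of the edge gives the optimal policy.

**Covariance cannot replace coverage.** Statistical obstructions to policy evaluation under covariance conditions are known [16]. The following obstruction is computational, and holds even when the data identify $Q^\star$. As in [1], $\Sigma^\psi$ denotes the steady-state covariance of the basis, here along concatenated episodes.

**Proposition 3.1.** *Consider systems with linear $Q^\star$, four inputs and costs in $\{0,1,2,3\}$, observed under i.i.d. uniform inputs. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(d,H,1/\varepsilon,1/\lambda_{\min}(\Sigma^\psi))$ returns, with probability at least $2/3$, an efficiently evaluable policy that is optimal from a $(1-\varepsilon)$-fraction of initial states.*

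*This remains true for systems in which, with high probability, the Bellman equations from polynomially many episodes have $\theta^\star$ as their only solution.*

**Ties.** Coverage of an optimal policy with *unknown* tie-breaking is not enough. The example is a noiseless relative of the construction in [12].

Let $\nu$ be uniform on $r$ states. At each of them, both inputs have feature $e_0$ and cost $0$. An independent fair bit for each state decides which input leads to $y$ and which leads to $y'$. At $y$, both inputs have feature $e_0$ and cost $1$. At $y'$, the features are $e_0+e_1$ and $2e_0-e_1$, and the costs are $1+b$ and $2-b$, for another fair bit $b$.

Then $\theta^\star=(1,b)$, and the policy that passes through $y$ is optimal. Give the learner at most $r/2$ episodes of this policy. At least half of the initial states are unseen. From each of these the learner goes to $y'$ with probability $1/2$, and then errs with probability $1/2$. It incurs excess cost $1$ with probability at least $1/8$, however large $r$ is.

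Now add cost $\sigma$ to the inputs that lead to $y'$. The logged policy becomes $\phi^\star$, the approximation error is $\sigma$, and the failure persists. Thus (4) must contain a term for near-ties.

**Sample size.** Let $H=1$ and $\varepsilon\le1/8$. For $1\le j<d$, state $j$ has mass $8\varepsilon/(d-1)$. Its two inputs have features $e_0+e_j$ and $2e_0-e_j$, and costs $1+b_j$ and $2-b_j$, where the $b_j$ are independent fair bits. The remaining mass is on a state $0$ with feature $e_0$ and cost $1$.

Draw each transition from $\varpi^\star$ with probability $1/C$, and from state $0$ otherwise. If $n\le C(d-1)/(16\varepsilon)$, each state $j\ge1$ is absent from the transitions with probability at least $1/2$. The expected failure mass of any learner is then at least $2\varepsilon$. Hence Corollary 2.3 is optimal in $C$ and $\varepsilon$ up to logarithms, and optimal overall up to a factor $\tilde O(d)$.

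## 4 Conclusion and Future Work

For deterministic systems with linear $Q^\star$, data that cover $\phi^\star$ suffice for efficient learning. The Bellman inequalities contain the necessary information, and a suitably central feasible point reveals it.

Three questions remain open. Can the extra factor $d$ in the sample size be removed in polynomial time? How far can the factor $d^3H$ in (4) be reduced? Finally, the analysis allows adaptive training but assumes coverage. For which systems does an $\varepsilon$-greedy input produce coverage by itself?

## A Appendix

### A.1 Theory behind Theorem 2.1

**Lemma A.1.** *Let $\{S_\theta:\theta\in\mathbb R^d\}$ be a family of sets such that membership of each point is decided by at most $n_U^2$ affine inequalities in $\theta$. Let $P_n$ be the empirical measure of $n$ independent samples from $P$. Each of the following holds for all $\theta$ simultaneously, with probability at least $1-\beta/2$:*
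$$P(S_\theta)\le2P_n(S_\theta)+e(n),\qquad P_n(S_\theta)\le2P(S_\theta)+e(n).$$

**Proof.** A collection of $r$ affine inequalities on $\mathbb R^d$ has at most $(r+1)^d$ truth patterns. The family therefore cuts out at most $(2nn_U^2+1)^d$ subsets of any $2n$ points. The relative Vapnik–Chervonenkis inequalities [21, Theorem 5.1] give
$$P-P_n\le\sqrt{P\,e(n)},\qquad P_n-P\le\sqrt{P_n\,e(n)},$$
uniformly over the family, each with the stated probability. Now use $\sqrt{ab}\le(a+b)/2$. ∎

**Proof of Lemma 2.4.** Deleting $i$ multiplies $\det\Sigma_S$ by $1-a_i^\intercal\Sigma_S^{-1}a_i<e^{-L/q}$. The eigenvalues of $\Sigma_S$ always lie between $q/(4K^2)$ and $q+q/(4K^2)$. The determinant can therefore fall by a total factor of at most
$$(1+4K^2)^d=(1+256d^3)^d\le d^{12d}=e^{L/2}.$$
Hence at most $q/2$ indices are deleted.

Let $G$ be the set of $i\in S$ with $a_i^\intercal w\ge1/K$. Then $|G|\ge q/2-q/(8L)\ge q/4$. Define
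$$V=\sum_{i\in G}(a_i^\intercal w)^2\ge\frac q{4K^2},\qquad\omega^2=w^\intercal\Sigma_Sw>0,\qquad b=\omega\sqrt{L/q}.$$
By Cauchy–Schwarz and the deletion rule, $|a_i^\intercal w|\le b$ for every $i\in S$. Since $\|w\|\le2$,
$$\omega^2\le\frac q{K^2}+V+\frac q{8L}b^2\le5V+\frac{\omega^2}8 .$$
Thus $V\ge7\omega^2/40$. Consequently,
$$\sum_{i\in S}a_i^\intercal w\ge\frac Vb-\frac q{8L}b\ge\Bigl(\frac7{40}-\frac18\Bigr)\frac{\omega^2}b>0.\qquad∎$$

**Proof of Lemma 2.5.** Step 4 is the standard shallow-cut update [18, Ch. 3]. The new ellipsoid contains
$$\{\theta+Mv:\ \|v\|\le1,\ g^\intercal v\ge-1/(2d)\}.$$
The ratio of its volume to the old volume is
$$\Bigl(1-\frac1{2d+2}\Bigr)\Bigl(1+\frac3{4(d^2-1)}\Bigr)^{(d-1)/2}\le\exp\Bigl(-\frac1{8(d+1)}\Bigr).\tag{6}$$

Let $\mathbb B$ be the ball of radius $\sigma$ about $\theta^\circ$. By (A1) and $\|\psi\|\le1$, each $\vartheta\in\mathbb B$ satisfies
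$$\vartheta\in\Theta,\qquad\underline Q^\vartheta(x_i)\ge J^\circ(x_i)-(H+1)\sigma\quad\text{for all }i.\tag{7}$$
We show by induction that every ellipsoid contains $\mathbb B$. This holds initially. Write $\vartheta\in\mathbb B$ as $\theta+Mv$ with $\|v\|\le1$. It suffices to prove that $g$ is well defined and that $g^\intercal v\ge-1/(2d)$.

*A cut from Step 1.* We have
$$0\le s^\vartheta(z,u)=s^\theta(z,u)+a^\intercal v<\|a\|/(2d)+a^\intercal v .$$
Thus $a\ne0$, and the required inequality follows.

*A cut from Step 3.* Step 1 found no cut, so
$$\theta+Mv'\in\Theta\quad\text{whenever }\|v'\|\le1/(2d).\tag{8}$$
In particular $\theta\in\Theta$. Since $q\ge\varepsilon m/48$, the number of indices with $x_i\in B_\theta$ is at most
$$3\eta m=\frac{\varepsilon m}{400L}\le\frac q{8L}.$$
For each other $i\in\mathcal I$, (7) gives
$$\psi(x_i,u_i)^\intercal Mv=Q^\vartheta(x_i,u_i)-\underline Q^\theta(x_i)-A^\theta(x_i,u_i)\ge-(5H+1)\sigma-A^\theta(x_i,u_i).$$
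Because $i$ is open and $(5H+1)\sigma\le\delta$, it follows that $a_i^\intercal v>-1/K$.

Put $w=v+4\xi/K$. Then $\|4\xi/K\|=1/(2d)$, so $\|w\|\le2$. For the indices just considered, $a_i^\intercal w>-1/K+2/K=1/K$. By Lemma 2.4, $g$ is well defined and $g^\intercal w>0$. Hence $g^\intercal v>-1/(2d)$, which completes the induction.

*Running time.* Comparing (6) with the volume of $\mathbb B$ bounds the number of updates by $8d(d+1)\log(R/\sigma)$.

For a unit vector $a$, the variable $a^\intercal\xi$ is symmetric, with second moment $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathsf P\{a^\intercal\xi\ge1/2\}\ge3/32$. The fraction of open indices in $\mathcal I$ therefore has mean at least $3/32$, and is at least $1/16$ with probability at least $1/32$. Step 3 thus uses at most $32$ draws on average. All other work in an iteration is polynomial.

*The output.* At termination (8) holds, and $\theta^\circ=\theta+Mv^\circ$ with $\|v^\circ\|\le1$. Since $\theta'=\theta-Mv^\circ/(2d)$, we obtain (a).

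Moreover, $Q^{\theta^\circ}(x,u)-Q^\theta(x,u)\le\|M^\intercal\psi(x,u)\|$. Hence $x_i\in O_\theta$ implies that $i$ is open, and this gives (b). ∎

**Proof of Lemma 2.6.** Let $t=(K+1)\delta$ be the threshold in (2). Apply the condition $x\notin O_\theta$ to a minimizer of $Q^\theta(x,\cdot)$. Together with (A1), it gives
$$\underline Q^\theta(x)\ge J^\circ(x)-H\sigma-K\delta .$$
By (3),
$$\sum_{k<T}[\mathcal D^\theta(z^\circ(k))+4\sigma]+\sum_{k<T}A^\theta(z^\circ(k))\le K\delta+5H\sigma\le t.\tag{9}$$
Every summand is non-negative, so each is at most $t$. In particular, $u^\circ(k)$ passes the test in (2) for each $k<T$.

It remains to exclude earlier inputs. Let $u$ be any input with $A^\theta(x^\circ(k),u)\le t$. We claim that
$$A^{\theta^\circ}(x^\circ(k),u)\le(K+1)(K+2)\delta.\tag{10}$$

For $k=0$, (3) and (A1) give $\underline Q^\theta(x)\le J^\circ(x)+4H\sigma\le\underline Q^{\theta^\circ}(x)+\delta$. Since $x\notin O_\theta$,
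$$A^{\theta^\circ}(x,u)\le Q^\theta(x,u)+K(t+\delta)-\underline Q^{\theta^\circ}(x)\le(K+1)(t+\delta),$$
which is (10).

For $k\ge1$, put $z=z^\circ(k-1)$. By (1) and (9), $s^\theta(z,u)\le2t$. By (1) and the trajectory hypothesis,
$$s^{\theta'}(z,u)\ge0,\qquad s^{\theta^\circ}(z,u)\ge A^{\theta^\circ}(x^\circ(k),u).$$
The slack is affine in the parameter, and $\theta^\circ=(2d+1)\theta-2d\theta'$. Therefore
$$A^{\theta^\circ}(x^\circ(k),u)\le(2d+1)s^\theta(z,u)-2d\,s^{\theta'}(z,u)\le(4d+2)t\le(K+2)t,$$
which is again (10).

Since $K\ge22$, the right side of (10) is less than $500d^3H\sigma$, and hence less than $\Delta(x)$. This rules out $u<u^\circ(k)$. Thus $\phi^\theta(x^\circ(k))=u^\circ(k)$ for all $k<T$. ∎

### A.2 Proof of Proposition 2.2

Let $P_j$ be the conditional law of $z_j$ given $\mathcal F_{j-1}$. Using independent auxiliary randomness, keep $z_j$ with probability
$$\frac{d(\varpi^\circ/C)}{dP_j}(z_j)\le1,$$
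and otherwise replace it by a dummy symbol. Conditionally on the past, the result has law $\varpi^\circ/C$ on state-input pairs, with the remaining mass on the dummy symbol. The resulting sequence is therefore i.i.d.

Apply Lemma A.1 to this sequence and the sets $S_\theta=\{z:\mathcal D^\theta(z)<-4\sigma\}$. If $\theta\in\Theta$, then $S_\theta$ has empirical mass zero. Hence $\varpi^\circ(S_\theta)\le Ce(n)\le\eta$. The probability that the target trajectory meets $S_\theta$ is at most $\varpi^\circ(S_\theta)$. ∎

### A.3 Proof of Theorem 2.7

Define the concave functions
$$f(\theta)=\frac1n\sum_i\underline Q^\theta(x_i),\qquad h_w(\theta)=\frac1n\sum_jw(z_j)\bigl[c_j+\underline Q^\theta(x_j')-Q^\theta(z_j)\bigr],\quad w\in W.$$
Apply Hoeffding's inequality on an $(R/n)$-net of the ball $\|\theta\|\le R$. With probability at least $1-\beta$, all these functions are within $\alpha$ of their means throughout the ball. We work on this event.

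Let $J^\star=\int\underline Q^\star d\nu$, and let
$$\Theta_1=\{\theta:\|\theta\|\le R,\ h_w(\theta)\ge-2\alpha\text{ for all }w\in W\}.$$
The mean of each $h_w(\theta^\star)$ is zero, and $h_w$ is $2C$-Lipschitz. Hence $\Theta_1$ contains the ball $\mathbb B$ of radius $\alpha/(2C)$ about $\theta^\star$. On this ball, $f\ge J^\star-2\alpha$.

Identity (3) holds in expectation. Using the constraint for $w=d\varpi^\star/d\mu$, we obtain
$$0\le\int A^\theta d\varpi^\star\le J^\star-f(\theta)+4\alpha,\qquad\theta\in\Theta_1.\tag{11}$$
By convex programming, compute a number $\hat J$ within $\alpha$ of $\max_{\Theta_1}f$. Since $f(\theta^\star)\ge J^\star-\alpha$, (11) gives $J^\star-2\alpha\le\hat J\le J^\star+5\alpha$. The convex set
$$\Theta_2=\Theta_1\cap\{f\ge\hat J-7\alpha\}$$
therefore contains $\mathbb B$. By (11), $\int A^\theta d\varpi^\star\le13\alpha$ on $\Theta_2$.

Start from the ball of radius $R$, and test whether the $2d$ points $\theta\pm Me_j/(2d)$ lie in $\Theta_2$. If one does not, a separating hyperplane gives a unit vector $g$ with $g^\intercal v\ge-1/(2d)$ whenever $\theta+Mv\in\Theta_2$. Apply Step 4 and repeat. By (6), this stops after $O(d^2\log(2CR/\alpha))$ updates.

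At termination, the ellipsoid contains $\theta^\star$. By convexity, its contraction about $\theta$ by the factor $\kappa=2d^{3/2}$ lies in $\Theta_2$. Hence $(\kappa+1)\theta=\kappa\theta'+\theta^\star$ for some $\theta'\in\Theta_2$.

If $u$ minimizes $Q^\theta(x,\cdot)$ and $u^\star=\phi^\star(x)$, this decomposition gives
$$Q^\star(x,u)-Q^\star(x,u^\star)\le\kappa\bigl[Q^{\theta'}(x,u^\star)-Q^{\theta'}(x,u)\bigr]\le\kappa A^{\theta'}(x,u^\star).$$
Integrating with respect to $\varpi^\star$ gives the bound $13\kappa\alpha=26d^{3/2}\alpha$. ∎

### A.4 Proof of Proposition 3.1

Take a 3-CNF formula in variables $y_1,\dots,y_r$ with a unique satisfying assignment $b$. Add the clauses $y_i\vee\neg y_i\vee\neg y_i$, and let $s\ge r$ be the total number of clauses.

Put $\theta^\star=(1,b)$. To the literal $\ell=y_i$ assign $f_\ell=2e_0-e_i$, and to $\ell=\neg y_i$ assign $f_\ell=e_0+e_i$. Then $f_\ell^\intercal\theta^\star$ equals $1$ if $\ell$ is true and $2$ if it is false.

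At every non-goal state, input $4$ has feature $3e_0$, costs $3$, and leads to $x^e$. Inputs $1,2,3$ act as follows.

- Each clause has an *entry state*, and $\nu$ is uniform on these. The three inputs have feature $e_0$, cost $0$, and lead to the *choice state* of the clause.
- At a choice state, each input selects one literal $\ell$ of the clause. It has feature $f_\ell$, costs $0$, and leads to a corridor of $s$ states.
- In this corridor, the three inputs have feature $f_\ell$ and advance at cost $0$. At its last state they lead to $x^e$ at cost $f_\ell^\intercal\theta^\star$.

Every clause contains a true literal, so backward induction gives $Q^\star=Q^{\theta^\star}$. Here $d=r+1$ and $H=s+2$.

*Covariance.* Under uniform inputs, the mean episode length is at most $4$. The features $e_0$ and $3e_0$ have steady-state frequency $\Omega(1)$, and each $e_0+e_i$ has frequency $\Omega(1/s)$. With $\psi'$ an independent copy of $\psi$,
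$$v^\intercal\Sigma^\psi v=\tfrac12\mathsf E\bigl[(v^\intercal(\psi-\psi'))^2\bigr]=\Omega(\|v\|^2/s).$$

*Identification.* After $O(s\log s)$ episodes, with high probability the data contain a use of input $4$ and a transition into every choice state. The first forces $\theta_0=1$. The others force $\min_\ell f_\ell^\intercal\theta=1$ in every clause. The added clauses then give $\theta_i\in\{0,1\}$, and the original clauses give $\theta=\theta^\star$.

*Reduction.* Only the costs at the ends of the corridors depend on $b$, and an episode reveals such a cost with probability at most $(3/4)^s$. Polynomially many episodes can therefore be simulated from the formula alone, with total variation error $o(1)$.

Run the proposed learner on these episodes with $\varepsilon=1/(2s)$. A successful policy is optimal from every entry state, so its choices in the added clauses reveal $b$. The assignment can then be checked. On an unsatisfiable formula, the same procedure with a time limit never finds a satisfying assignment.

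This distinguishes uniquely satisfiable formulas from unsatisfiable ones in randomized polynomial time. By [22], $\mathrm{NP}=\mathrm{RP}$. ∎
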